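\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Limits of Local Closures for Multi-Agent Q-Learning with Compensatory Environmental Feedback on Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Hua, and Liu describe networked $Q$-learners coupled to a resource by a mean-field transport equation and observe numerically that its error falls with the degree. We determine how much a better closure can gain. We study their compensatory benchmark at its default learning and environmental parameters, started at the mean-field equilibrium, on $k$-regular graphs with large $k$ and at least $k^2$ vertices. A radius-$r$ closure is any prediction that sees the graph only through its size, its degree, and the statistics of its radius-$r$ neighborhoods. For inverse temperatures $\frac34\ln2<\beta<\beta_c=(492-37\ln2)/140\approx3.33$, we express the leading $1/k$ bias of the resource level through the graph spectrum. We then prove that the smallest worst-case error of a radius-$r$ closure is $\Theta(\rho^{2r}/k)$ for an explicit $\rho<1$. These statements hold from the end of a transient independent of $k$ until a time of order $\ln k$. The lower bound, and for $\beta\le2$ every statement, persists until a time of order $k$. For $\beta_c<\beta\le10$, the worst-case error of every such closure, at some time $O(\ln k)$, exceeds a positive constant independent of both $r$ and $k$, once $k$ is large in terms of $r$.
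\end{abstract}

\section{Introduction}

Population-level theories of multi-agent reinforcement learning replace many stochastic learners by one deterministic equation. For stateless $Q$-learning, such equations are available for well-mixed populations~\cite{hu} and regular graphs~\cite{chu}. Wang, Hua, and Liu~\cite{wang} coupled this description to the environmental feedback of Weitz et al.~\cite{weitz}. In their simulations, the root-mean-square error (RMSE) of the resulting transport equation generally decreases with population size and degree. They identify neglected local correlations as a likely source of the remaining discrepancy.

The standard remedy is to retain more local structure. Pair approximations and approximate master equations track edges and stars~\cite{gleeson}, motif closures track small subgraphs~\cite{cui}, and closures of arbitrary order can be generated automatically~\cite{wuyts}. How far the transport equation can be improved in this way is therefore a question about a whole hierarchy of approximations.

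Rigorous error estimates have concentrated on particular approximations. Sridhar and Kar~\cite{sridhar} bounded the error of the classical and individual-based mean-field equations for finite-state processes over bounded times. Keliger and R\'ath~\cite{keliger} proved that the individual-based error has order $1/k$ and that this order is attained. For densely interacting populations, the leading error can be computed from a Lyapunov equation and removed. This refinement is due to Gast and Van Houdt~\cite{gast}. It was extended to heterogeneous agents by Allmeier and Gast~\cite{allmeier} and to their steady state by Ying~\cite{ying}. These results do not decide whether some local closure removes the $1/k$ error on a sparse graph.

We answer this question for the benchmark on which~\cite{wang} measures the RMSE. We work with the stochastic algorithm itself at its fixed learning rate, on regular graphs of large degree, started at the mean-field equilibrium. Several tools are borrowed. The second-order expansion follows the idea of~\cite{gast}. Covering graphs are a classical device for defeating local procedures~\cite{angluin}, and cycles of lengths $L$ and $2L$ were used for lower bounds on spectrum estimation by Jin et al.~\cite{jin}. The passage from linear to nonlinear instability follows the scheme of Guo and Strauss~\cite{guo}. Goll, Heitzig, and Barfuss~\cite{goll} found that unequal update frequencies can make two discounting $Q$-learners oscillate. A related instability appears here without discounting.

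Our contributions are the following, with the exact time ranges given in the theorems.
\begin{enumerate}
\item Below an explicit inverse temperature $\beta_c$, we compute the $1/k$ bias of the resource level as a spectral average. Even its sign is not determined by the degree (Theorem~\ref{thm:bias}).
\item In the same regime, we prove matching upper and lower bounds of order $\rho^{2r}/k$ for the best radius-$r$ closure. At the default $\beta=2$, the transport equation already has the optimal order in $k$ (Theorem~\ref{thm:rate}).
\item For $\beta_c<\beta\le10$, which lies within the range scanned in~\cite{wang}, we prove a lower bound that decreases with neither the radius nor the degree (Theorem~\ref{thm:break}).
\end{enumerate}
We know of no earlier matching bounds over all local closures for networked $Q$-learning.

Section II sets up the model, derives the expansion, and constructs the hard networks. Section III proves the three theorems. Section IV discusses their scope.

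\section{Models and Methods}

\subsection{Stateless $Q$-Learning with Compensatory Feedback}

Let $\mathcal G_k$ be the set of simple $k$-regular graphs with $N\ge k^2$ vertices. For $G\in\mathcal G_k$, let $P$ be the adjacency matrix divided by $k$, with eigenvalues $\lambda_1,\dots,\lambda_N$. Since $\tr P^2=N/k$, the formula
\begin{equation*}
\int f\dd\sigma_G:=\frac kN\sum_{j=1}^N\lambda_j^2f(\lambda_j)
\end{equation*}
defines a probability measure $\sigma_G$ on $[-1,1]$. A bar over a vector denotes its average over agents.

Agent $i$ holds values $q_i(\mathsf C,t),q_i(\mathsf D,t)\in[0,5]$ for cooperation and defection, and the resource level is $n(t)\in(0,1)$. Given the past $\mathcal F_t$, the agents cooperate independently with probabilities
\begin{equation*}
x_i(t)=\big(1+e^{-\beta(q_i(\mathsf C,t)-q_i(\mathsf D,t))}\big)^{-1}.
\end{equation*}
Let $I_i(t)$ be the indicator of cooperation. The payoff matrix is
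\begin{equation*}
(1-n)\begin{pmatrix}5&1\\3&0\end{pmatrix}+n\begin{pmatrix}3&0\\5&1\end{pmatrix}.
\end{equation*}
With a fraction $y=(PI)_i$ of cooperating neighbors, agent $i$ earns $1-n+(4-n)y$ by cooperating and $n+(3+n)y$ by defecting. It moves the value of the chosen action a fraction $2/5$ of the way to this reward and leaves the other value unchanged. Simultaneously,
\begin{equation*}
n(t+1)=n(t)+\tfrac1{10}n(t)(1-n(t))(3\bar x(t)-1).
\end{equation*}
This is Algorithm 1 of~\cite{wang} in Env.~3, with the default parameters $\alpha=0.4$, $\theta=2$, and $\epsilon=10$. The projection used there is never active. Each action always has probability at least $x_{\min}:=(1+e^{5\beta})^{-1}$.

Throughout, $\beta_0<\beta\le10$, where $\beta_0:=\frac34\ln2$. The \emph{equilibrium} is the state
\begin{equation*}
n^*=\frac12+\frac{\beta_0}{2\beta},\qquad q^*(\mathsf C)=\frac{7-4n^*}3,\qquad q^*(\mathsf D)=\frac{3+4n^*}3,
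\end{equation*}
with the same values for all agents. In this state $x_i=1/3$, and each value equals its expected reward. Started from the corresponding point mass, the transport equation therefore predicts $n(t)=n^*$ for all $t$.

\subsection{Local Closures}

The radius-$r$ ball of a vertex is the rooted subgraph induced by the vertices within distance $r$. A \emph{radius-$r$ closure} is any real function $\hat n(t)$ of $\beta$, $k$, $N$, $t$, and the empirical distribution of the isomorphism types of these balls. No restriction is placed on how it is computed. The definition covers every approximation whose network input consists of degrees, clustering coefficients, or counts of connected motifs of bounded size. For the process started at the equilibrium, define
\begin{equation*}
\mathcal E_r(k,t):=\inf_{\hat n}\sup_{G\in\mathcal G_k}\big|\E_Gn(t)-\hat n(t)\big|,
\end{equation*}
where the infimum is over radius-$r$ closures. As in~\cite{wang}, the RMSE over a horizon $T$ is $\big[\frac1{T+1}\sum_{t=0}^T(n(t)-\hat n(t))^2\big]^{1/2}$.

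\subsection{Linearization at the Equilibrium}

Set
\begin{equation*}
h=\frac{\ln2}6,\qquad A=\frac{2\beta}9(4-n^*)=\frac{7\beta}9-\frac h2,\qquad B=\frac{2\beta}9(3+n^*)=A+h,
\end{equation*}
so that $3h<A<7.73$. We use the affine functions
\begin{equation*}
H=1+h\lambda,\qquad J=41+(15A+26h)\lambda,\qquad W=J+2H
\end{equation*}
of a spectral variable $\lambda$. The zero of $J$ is $-a$, where
\begin{equation}
a=\frac{41}{15A+26h}=\frac{492}{140\beta+37\ln2}.
\label{eq:a}
\end{equation}
Thus $a>1$ exactly when $\beta<\beta_c:=(492-37\ln2)/140$.

Introduce the deviations
\begin{equation*}
U_i=\frac{q_i(\mathsf C)-q^*(\mathsf C)}{4-n^*},\quad V_i=\frac{q_i(\mathsf D)-q^*(\mathsf D)}{3+n^*},\quad \nu=n-n^*,\quad \xi=I-x,\quad \eta=PI-\tfrac13.
\end{equation*}
Write $\bu_i=(U_i,V_i)^\top$, $\bl=(A,-B)^\top$, and $Y_i=\bl^\top\bu_i$. The log-odds of $x_i$ equal $\frac92Y_i-\ln2$. Hence
\begin{equation*}
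x_i-\tfrac13=:\phi(Y_i)=Y_i+\tfrac34Y_i^2+O(|Y_i|^3),\qquad \eta=P\xi+P\phi(Y).
\end{equation*}
With $\Delta$ denoting the forward difference in time, the exact dynamics are
\begin{equation}
\begin{aligned}
\Delta U_i&=\tfrac25I_i\Big[\eta_i-U_i-\nu\,\frac{4/3+\eta_i}{4-n^*}\Big],\\
\Delta V_i&=\tfrac25(1-I_i)\Big[\eta_i-V_i+\nu\,\frac{4/3+\eta_i}{3+n^*}\Big],\\
\Delta\nu&=\tfrac3{10}n(1-n)\,\overline{\phi(Y)}.
\end{aligned}
\label{eq:exact}
\end{equation}
Because $G$ has no loops, $I_i$ and $\eta_i$ are independent given $\mathcal F_t$. The linear part of the conditional mean of the next state is
\begin{equation*}
\mathcal M(\bu,\nu)=\big(M(P)\bu+\mathbf f\nu,\ \nu+\mu\bar Y\big),
\end{equation*}
where $\mu=\frac3{10}n^*(1-n^*)$ and
\begin{equation*}
M(\lambda)=\frac1{15}\begin{pmatrix}13&0\\0&11\end{pmatrix}+\lambda\bb\bl^\top,\qquad
\bb=\frac1{15}\begin{pmatrix}2\\4\end{pmatrix},\qquad
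\mathbf f=\frac{8\beta}{27\cdot15}\begin{pmatrix}-2/A\\4/B\end{pmatrix}.
\end{equation*}
Here $M(P)$ is the $2N\times2N$ matrix obtained by substituting $P$ for $\lambda$. Separating the agent average gives
\begin{equation}
\mathcal M^t(\bu,\nu)=\big(M(P)^t\bu-M(1)^t\bar\bu,\,0\big)+M_*^t(\bar\bu,\nu),\qquad
M_*:=\begin{pmatrix}M(1)&\mathbf f\\ \mu\bl^\top&1\end{pmatrix}.
\label{eq:split}
\end{equation}

A matrix is \emph{stable} if its spectral radius is below one. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated operator norm, $\|\cdot\|_\infty$ for the largest absolute row sum, and $\|\cdot\|_p$ with $p<\infty$ for the $L^p$ norm of a random variable.

\begin{lemma}[Linear Stability]
\label{lem:stable}
The matrix $M_*$ is stable. For $\lambda\in[-1,1]$, the matrix $M(\lambda)$ is stable if and only if $\lambda>-a$. If $\beta\le2$, there are $K$ and $\Gamma<1$, depending only on $\beta$, such that $\|M(P)^t\|_\infty\le K\Gamma^t$ for every regular graph and every $t$.
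\end{lemma}

\begin{proof}
Direct calculation gives
\begin{equation}
\tr M(\lambda)=2-\frac{2J+8H}{225},\qquad \det M(\lambda)=1-\frac{2J}{225}.
\label{eq:trdet}
\end{equation}
A real $2\times2$ matrix is stable exactly when $|\tr|<1+\det<2$. Here this means $H>0$, $W<225$, and $J>0$. The first two conditions hold throughout $[-1,1]$.

If $1+s$ is an eigenvalue of $M_*$, then $s^3+p_2s^2+p_1s+p_0=0$, where
\begin{equation*}
p_2=\frac{90+30A+60h}{225},\quad p_1=\frac{8(1+h)}{225}+\frac{2\gamma}5,\quad p_0=\frac{16\gamma}{225},\quad \gamma=\frac{8\beta\mu}{27}\in\big(0,\tfrac29\big].
\end{equation*}
Thus $0.47<p_2<1.47$ and $0<5p_0<p_1<0.13$. The substitution $s=2z/(1-z)$ turns $|1+s|<1$ into $\operatorname{Re}z<0$ and the cubic into
\begin{equation*}
(8-4p_2+2p_1-p_0)z^3+(4p_2-4p_1+3p_0)z^2+(2p_1-3p_0)z+p_0.
\end{equation*}
The first coefficient lies in $(0,7)$, the second exceeds $1$, and the third exceeds $7p_0$. All coefficients are positive, and the product of the middle two exceeds that of the outer two. The Routh--Hurwitz criterion shows that $M_*$ is stable.

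Let $\beta\le2$, so that $A<3/2$. Along $\bu(t)=M(P)^t\bu(0)$ we have
\begin{equation*}
Y(t)=\bl^\top M(0)^t\bu(0)+\sum_{j<t}w_jPY(t-1-j),\qquad
w_j=A\Big[\tfrac2{15}\big(\tfrac{13}{15}\big)^j-\tfrac4{15}\big(\tfrac{11}{15}\big)^j\Big]-\tfrac{4h}{15}\big(\tfrac{11}{15}\big)^j.
\end{equation*}
The bracket sums to zero over $j\ge0$ and is negative exactly for $j\le4$. Hence
\begin{equation*}
\sum_j|w_j|\le2A\Big[\big(\tfrac{13}{15}\big)^5-\big(\tfrac{11}{15}\big)^5\Big]+h<3(0.277)+0.116<1.
\end{equation*}
Choose $\Gamma\in(13/15,1)$ with $\sum_j|w_j|\Gamma^{-j-1}<1$. Since $\|P\|_\infty=1$, induction bounds $\|Y(t)\|_\infty$ by a constant times $\Gamma^t\|\bu(0)\|_\infty$. The same bound for $\bu(t)$ follows from $\bu(t+1)=M(0)\bu(t)+\bb PY(t)$.
\end{proof}

\subsection{Fluctuation Bounds}

The initial state is deterministic, and $\omega:=\max_i|\bu_i(0)|+|\nu(0)|$ is its distance from the equilibrium. Let $\tau_t$ be the largest Euclidean norm of a row of $M(P)^tP$. Each row of $P$ has norm $k^{-1/2}$, so $\tau_t\le k^{-1/2}\|M(P)^t\|_\infty$. The following condition lets us treat stable and unstable networks together. It will be verified in each application.

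\begin{assumption}[Linear Growth]
\label{ass:growth}
The graph $G\in\mathcal G_k$ satisfies $\|M(P)^t\|_\infty\le K\kappa_t$ for all $t$, where $\kappa_t=(1+t)\Gamma^t$, and one of the following holds.
\begin{enumerate}
\item[(S)] $\Gamma<1$. In this case set $\delta_t=k^{-1/2}+\omega^{1/3}\Gamma^{t/5}$.
\item[(U)] $\Gamma>1$, $\omega=0$, and $\tau_t\le K\delta_t$ for all $t$, where $\delta_t=k^{-1/2}\Gamma^t\min\{1+t,\Lambda\}^{-1/4}$ for some $\Lambda\ge1$.
\end{enumerate}
\end{assumption}

In case (S), we enlarge $\Gamma<1$ until it exceeds $1-\frac25x_{\min}$ and the spectral radii of $M(1)$ and $M_*$. Under Assumption~\ref{ass:growth}, constants depend only on $\beta$, $K$, and $\Gamma$. In particular, they do not depend on $N$ or $\Lambda$.

For $s\le t$, we have $\delta_s\le\Gamma^{-(t-s)/5}\delta_t$ in case (S) and $\delta_s\le(1+t-s)^{1/4}\Gamma^{-(t-s)}\delta_t$ in case (U). Summing geometric series gives
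\begin{equation}
\begin{gathered}
k^{-1/2}+\sum_{s<t}\tau_s\le C\delta_t,\qquad
\omega\kappa_t+\sum_{s<t}\tau_{t-1-s}^2\delta_s\le C\delta_t^3,\\
\sum_{s\le t}\kappa_{t-s}\delta_s^j\le C\delta_t^j\quad\text{for each fixed real }j\in(1,4].
\end{gathered}
\label{eq:sums}
\end{equation}
In case (S), the last bound also holds for $j=1$.

\begin{lemma}[Fourth-Moment Bound]
\label{lem:moments}
Under Assumption~\ref{ass:growth}, there is $c_0>0$ with the following property. Suppose that $\omega\le c_0$ and $T\le c_0k$ in case (S), or that $\delta_T\le c_0$ in case (U). Then, for all $i$ and $t\le T$,
\begin{equation*}
\|\eta_i(t)\|_4+\|\bu_i(t)\|_4+\|\nu(t)\|_4\le C\delta_t.
\end{equation*}
\end{lemma}

\begin{proof}
Put $X_i(t)=|\eta_i(t)|+|\nu(t)|$ and $R_i(t)=|\bu_i(t)|+|\nu(t-1)|$, with $\nu(-1)=0$. Both are bounded by a constant. Each update of $U_i$ or $V_i$ is a convex combination of the old value and a target of size $O(X_i)$. Therefore
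\begin{equation}
R_i(t)\le C\big(\omega+\max_{s<t}X_i(s)\big).
\label{eq:convex}
\end{equation}

We use McDiarmid's inequality~\cite{mcdiarmid}: if changing the $l$th of several independent variables changes a function by at most $d_l$, then the function deviates from its mean by at least $y$ with probability at most $2\exp(-2y^2/\sum_ld_l^2)$. Let $\boldsymbol\zeta(t)=\bu(t+1)-\E[\bu(t+1)\mid\mathcal F_t]$. Changing $I_l(t)$ moves $\bu_l(t+1)$ by $O(1)$ and every other $\bu_i(t+1)$ by $O(P_{il})$. Since $\|P\|\le1$, the inequality applied given $\mathcal F_t$ yields
\begin{equation}
\|\mathbf v^\top\boldsymbol\zeta(t)\|_p\le C\sqrt p\,|\mathbf v|,\qquad \|(P\xi(t))_i\|_p\le C\sqrt{p/k}
\label{eq:noise}
\end{equation}
for every deterministic $\mathbf v\in\mathbb R^{2N}$ and every $p\ge1$.

Let $\Av$ denote a convex combination over agents with deterministic weights, which may change between occurrences. By~\eqref{eq:exact},
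\begin{equation}
(\bu,\nu)(t+1)=\mathcal M(\bu,\nu)(t)+(\boldsymbol\zeta(t),0)+\mathbf Q(t),
\label{eq:duhamel}
\end{equation}
where each entry of $\mathbf Q(t)$ is $O(\nu(t)^2+\Av|\bu(t)|^2)$. The map $\mathcal M$ commutes with $(\bu,\nu)\mapsto(P\bu,\nu)$, and $\|\mathcal M^t\|_\infty\le C\kappa_t$ by~\eqref{eq:split}. Iterate~\eqref{eq:duhamel} for $(P\bu,\nu)$ and use $\eta=P\xi+PY+O(P|\bu|^2)$. This gives
\begin{equation}
X_i(t)\le C\omega\kappa_t+\Xi_i(t)+C\sum_{s\le t}\kappa_{t-s}\Av R(s)^2,
\label{eq:master}
\end{equation}
where $\Xi_i(t)$ collects the terms in $P\xi$ and $\boldsymbol\zeta$. By~\eqref{eq:split}, the coefficient vectors of $\boldsymbol\zeta(t-1-s)$ have norm $O\big(\tau_s+N^{-1/2}(\|M(1)^s\|+\|M_*^s\|)\big)$. Thus~\eqref{eq:noise} gives $\|\Xi_i(t)\|_p\le C_1\sqrt p\,\delta_t$ in case (U) and $\|\Xi_i(t)\|_p\le C_1\sqrt{p/k}$ in case (S).

\emph{Case (U).} Let $j=\min\{2,\Gamma\}>1$. We prove by induction on $t$ that
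\begin{equation*}
\|X_i(t)\|_p\le2C_1\sqrt p\,\delta_t\qquad\text{for all }i\text{ and }1\le p\le4j^{T-t}.
\end{equation*}
Fix such a $p$. The exponent $jp$ is allowed at every earlier time. For $s\le t$, boundedness and~\eqref{eq:convex} therefore give
\begin{equation*}
\|R_i(s)^2\|_p\le C\|R_i(s)\|_{jp}^j\le C\Big(\sum_{s'<s}\|X_i(s')\|_{jp}\Big)^j\le C(\sqrt p\,\delta_s)^j.
\end{equation*}
By~\eqref{eq:sums}, the last term of~\eqref{eq:master} has $L^p$ norm at most $C(\sqrt p\,\delta_t)^j$. Moreover, $\sqrt p\,\delta_t\le2\Gamma^{(T-t)/2}\delta_t\le C\delta_T\le Cc_0$. For small $c_0$, that term is at most $C_1\sqrt p\,\delta_t$, which closes the induction. The bound on $\bu_i$ follows from~\eqref{eq:convex}.

\emph{Case (S).} Fix a small $\varepsilon>0$ and take $c_0\le\varepsilon^2$. A subscript marks constants that depend on $\varepsilon$. Let $\mathcal B_i(s)$ be the event $\max_{s'<s}X_i(s')>\varepsilon$. Outside this event, $R_i(s)\le C\varepsilon$. Hence~\eqref{eq:master} implies
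\begin{equation*}
X_i(t)\le C\varepsilon^2+\Xi_i(t)+C\sum_{s\le t}\kappa_{t-s}\Av\mathbf 1_{\mathcal B(s)}.
\end{equation*}
The first term is at most $\varepsilon/3$ for small $\varepsilon$. Apply Markov's inequality to the second term with a moment of order $\varepsilon^2k$, and to the third with the first moment. For $\mathsf p_t=\max_i\mathbb P(X_i(t)>\varepsilon)$ we obtain
\begin{equation*}
\mathsf p_t\le C_\varepsilon e^{-c_\varepsilon k}+C_\varepsilon\sum_{s<t}\mathsf p_s.
\end{equation*}
Thus $\sum_{s\le T}\mathsf p_s\le(1+C_\varepsilon)^{T+1}e^{-c_\varepsilon k}$, which is exponentially small in $k$ if $c_0$ is small. Consequently,
\begin{equation*}
\|R_i(s)^2\|_4\le C\varepsilon\|R_i(s)\|_4+C_\varepsilon k^{-1/2}\qquad(s\le T).
\end{equation*}
Convexity also gives $\E U_i(t+1)^4\le(1-\frac25x_{\min})\E U_i(t)^4+C\E X_i(t)^4$, and likewise for $V_i$. Suppose that $\|X_i(s)\|_4\le C_2\delta_s$ for all $i$ and $s<t$, with $C_2\ge1$. Then $\|R_i(s)\|_4\le CC_2\delta_s$ for $s\le t$, and~\eqref{eq:master} gives $\|X_i(t)\|_4\le(C_\varepsilon+C\varepsilon C_2)\delta_t$. Choosing $C\varepsilon\le1/2$ and $C_2\ge2C_\varepsilon$ closes the induction.
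\end{proof}

\subsection{Second-Order Expansion of the Resource Level}

Write $\av f=N^{-1}\sum_i\E f_i$, and set
\begin{equation*}
S_0=\av{\eta^2},\qquad S_1=\av{U\eta},\qquad S_2=\av{V\eta},\qquad \chi=\av Y+\tfrac34\av{Y^2}.
\end{equation*}
We will show that, up to cubic errors, the moments obey
\begin{equation}
\begin{aligned}
\Delta\av{U^2}&=\tfrac4{75}\big[S_0+3S_1-4\av{U^2}\big],\\
\Delta\av{V^2}&=\tfrac8{75}\big[S_0+3S_2-4\av{V^2}\big],\\
\Delta\av{UV}&=\tfrac2{15}\big[2S_1+S_2-3\av{UV}\big],\\
\Delta\av U&=\tfrac2{15}\big[\chi-\av U-\tfrac{8\beta}{27A}\av\nu+3\av{Y(\eta-U)}\big],\\
\Delta\av V&=\tfrac4{15}\big[\chi-\av V+\tfrac{8\beta}{27B}\av\nu-\tfrac32\av{Y(\eta-V)}\big],\\
\Delta\av\nu&=\mu\chi.
\end{aligned}
\label{eq:system}
\end{equation}
Since $Y=AU-BV$, this is a linear system for the six moments on the left, with input $(S_0,S_1,S_2)$. Its matrix is block triangular, with diagonal blocks $\operatorname{diag}(59/75,43/75,3/5)$ and $M_*$. It is therefore stable. Define
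\begin{equation*}
\Sigma_t(\lambda)=\frac29\sum_{s<t}\big(M(\lambda)^s\bb\big)\big(M(\lambda)^s\bb\big)^\top.
\end{equation*}
Let $g_t(\lambda)$ be the coordinate $\av\nu$ at time $t$ of the solution of~\eqref{eq:system} with zero initial state and input
\begin{equation}
S_0=\tfrac29+\lambda^2\bl^\top\Sigma_t(\lambda)\bl,\qquad (S_1,S_2)^\top=\lambda\Sigma_t(\lambda)\bl.
\label{eq:input}
\end{equation}

\begin{lemma}[Spectral Expansion]
\label{lem:expansion}
Under the hypotheses of Lemma~\ref{lem:moments}, for $t\le T$,
\begin{equation*}
\|\nu(t)\|_2\le C\delta_t^2,\qquad \Big|\E\nu(t)-\frac1k\int g_t\dd\sigma_G\Big|\le C\delta_t^3.
\end{equation*}
\end{lemma}

\begin{proof}
Average~\eqref{eq:duhamel} over agents. The vector $(\bar\bu,\nu)$ evolves by the stable matrix $M_*$. By~\eqref{eq:noise} and Lemma~\ref{lem:moments}, its forcing has $L^2$ norm $O(N^{-1/2}+\delta_t^2)$. This is $O(\delta_t^2)$ because $N\ge k^2$. The first claim follows from~\eqref{eq:sums}.

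Consequently, every cubic term in $\bu$ and $\eta$, and every product of $\nu$ with another deviation, has expected absolute value $O(\delta_t^3)$. Now take expectations of the increments of $U_i^2$, $V_i^2$, $U_iV_i$, $U_i$, $V_i$, and $\nu$ using~\eqref{eq:exact}. We have $I_i^2=I_i$ and $I_i(1-I_i)=0$, and conditional independence lets us replace $I_i$ by $\frac13+\phi(Y_i)$. Regularity gives $\av\eta=\av{\phi(Y)}=\chi+O(\delta_t^3)$. The result is~\eqref{eq:system}, with an error $O(\delta_t^3)$ in each equation.

It remains to identify the input. The randomness of an agent's own action affects its values at leading order, but is reduced by averaging over a neighborhood. Specifically,~\eqref{eq:exact} gives, entrywise in $L^2$,
\begin{equation*}
\bu(t+1)=M(P)\bu(t)+\bb P\xi+\boldsymbol\psi+O(\delta_t^2),\qquad
\boldsymbol\psi_i=\tfrac25\xi_i\,(\eta_i-U_i,\ V_i-\eta_i)^\top.
\end{equation*}
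Each coordinate of $\boldsymbol\psi_i$ is a multiple of $\xi_i(y_i+(P\xi)_i)$, where $y_i$ is $\mathcal F_t$-measurable and $\|y_i\|_2\le C\delta_t$. The $\xi_i$ are conditionally independent and centered, and $P_{ii}=0$. Hence
\begin{equation*}
\E\Big(\sum_iP_{ji}\xi_iy_i\Big)^2\le\frac{C\delta_t^2}k,\qquad
\E\Big(\sum_{i,l}P_{ji}P_{il}\xi_i\xi_l\Big)^2\le2\sum_{i,l}P_{ji}^2P_{il}^2=\frac2{k^2}.
\end{equation*}
Thus $\|(P\boldsymbol\psi)_j\|_2\le C\delta_t^2$. Define
\begin{equation*}
\tilde\bu(t)=\sum_{s<t}M(P)^{t-1-s}\bb P\xi(s),\qquad \tilde Y=\bl^\top\tilde\bu.
\end{equation*}
By~\eqref{eq:sums}, $\|\tilde\bu_i(t)\|_2\le C\delta_t$ and $\|(P\bu-P\tilde\bu)_i(t)\|_2\le C\delta_t^2$. Use $\eta=P\xi+P\phi(Y)$, the centering of $\xi$, and the symmetry of $P$. With errors $O(\delta_t^3)$,
\begin{equation*}
\av{\eta^2}\approx\frac2{9k}+\av{(P\tilde Y)^2},\qquad
\av{\bu\eta}\approx\av{\bu\,P\tilde Y}=\av{(P\bu)\tilde Y}\approx\av{(P\tilde\bu)\tilde Y}.
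\end{equation*}
The variables $\xi_i(s)$ are pairwise uncorrelated and have variances $\frac29+O(\delta_s)$. Each $N\times N$ block of $M(P)^sP$ is symmetric, so its columns have norm at most $\tau_s$. Replacing all variances by $\frac29$ therefore costs at most $C\sum_{s<t}\tau_{t-1-s}^2\delta_s\le C\delta_t^3$. After this replacement, diagonalizing $P$ gives
\begin{equation*}
\av{(P\tilde Y)^2}\approx\frac1N\sum_j\lambda_j^4\bl^\top\Sigma_t(\lambda_j)\bl,\qquad
\av{(P\tilde\bu)\tilde Y}\approx\frac1N\sum_j\lambda_j^3\Sigma_t(\lambda_j)\bl.
\end{equation*}
The true input is thus $k^{-1}$ times the $\sigma_G$-integral of~\eqref{eq:input}, up to $O(\delta_t^3)$. The initial moments are $O(\omega)$. Linearity and stability of~\eqref{eq:system}, together with~\eqref{eq:sums}, prove the second claim.
\end{proof}

\begin{lemma}[Limiting Response]
\label{lem:g}
Define the rational function
\begin{equation}
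\begin{aligned}
g(\lambda)&=\frac{9\,\Psi(\lambda)}{128\,\beta\,J\,(225-W)},\\
\Psi(\lambda)&=225A^2(W-43)+Ah(1134W-3990)+h^2\Big(3585+403W+\frac{8(225-J)}H\Big).
\end{aligned}
\label{eq:g}
\end{equation}
Then $g_t\to g$ exponentially fast, uniformly on compact subsets of $[-1,1]\cap(-a,\infty)$. Moreover, $\Psi(-a)<0$, and $-a$ is a simple pole of $g$ whose modulus is strictly smaller than that of every other pole.
\end{lemma}

\begin{proof}
On such a compact set, $M(\lambda)$ is uniformly stable. Hence $\Sigma_t$ converges exponentially to the unique solution of $\Sigma=M\Sigma M^\top+\frac29\bb\bb^\top$. In the notation~\eqref{eq:input}, this equation reads
\begin{equation*}
14\Sigma_{11}=S_0+13S_1,\qquad 13\Sigma_{22}=2S_0+11S_2,\qquad 41\Sigma_{12}=4S_0+26S_1+11S_2.
\end{equation*}
Put $Z=2(225-J)/H$ and $\Theta=2/[9J(225-W)]$. Substitution, using $h\lambda Z=450-2J-Z$, verifies these three equations and~\eqref{eq:input} for
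\begin{equation}
\Sigma=\Theta\begin{pmatrix}Z+165&Z+360\\Z+360&Z+780\end{pmatrix},\qquad
\begin{pmatrix}S_0\\S_1\\S_2\end{pmatrix}=\Theta\begin{pmatrix}Z+945+143W\\Z+105-11W\\Z+750-26W\end{pmatrix}.
\label{eq:S}
\end{equation}
The solution of the stable system~\eqref{eq:system} converges exponentially to its fixed point for this input. At the fixed point, the last three equations give $\chi=0$ and
\begin{equation*}
\frac{16\beta}{27}\av\nu=\frac34\av{Y^2}+3A\av{Y(\eta-U)}+\frac32B\av{Y(\eta-V)}.
\end{equation*}
Eliminating the second moments with the first three equations yields
\begin{equation*}
\frac{256\beta}{81}\av\nu=3(B^2-A^2)S_0+(7A^2+8AB)S_1+(B^2-16AB)S_2.
\end{equation*}
By~\eqref{eq:S} and $B=A+h$, the right side equals $\Theta\Psi$. This proves~\eqref{eq:g}.

At $\lambda=-a$, we have $J=0$, $W=2H$, and $H=15(A-h)/(15A+26h)\in(30/71,1)$, since $A>3h$. Therefore
\begin{equation*}
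\Psi(-a)<-225\cdot41A^2+(3585+806+4260)h^2<0.
\end{equation*}
The only other possible poles are the simple poles $-1/h$ and $182/(15A+28h)$. Both have modulus greater than $a$ by~\eqref{eq:a}.
\end{proof}

\subsection{Locally Indistinguishable Networks}

Fix integers $m\ge1$ and $d\ge0$ with $2m+d+2=k$. For $L,L'\ge3$, let $G(L,L')$ be the Cartesian product of three graphs:
\begin{itemize}
\item a cycle of length $L$ in which each vertex is replaced by $m$ independent vertices and each edge by a complete bipartite graph;
\item a clique on $d+1$ vertices;
\item a cycle of length $L'$.
\end{itemize}
This graph is connected, vertex-transitive, and $k$-regular. We will compare
\begin{equation*}
G^-=G(L,2k^2)\qquad\text{and}\qquad G^+=G(2L,k^2),
\end{equation*}
which belong to $\mathcal G_k$ and have the same number of vertices.

\begin{lemma}[Ring Networks]
\label{lem:ring}
The following statements hold.
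\begin{enumerate}
\item[(i)] If $L,k^2\ge2r+2$, every radius-$r$ closure makes the same prediction on $G^-$ and $G^+$.
\item[(ii)] For each $l\in\mathbb Z_L$, a fraction $1/(Lm)$ of the eigenvalues of $kP$ on $G(L,L')$, called group $l$, have the form $2m\cos(2\pi l/L)+z+z'$, where $z\in\{d,-1\}$ and $|z'|\le2$. Within each group, the proportion with $z=-1$ is $d/(d+1)$. The remaining eigenvalues have the form $z+z'$.
\item[(iii)] With an absolute constant $C$, the graph $G(L,L')$ satisfies
\begin{equation*}
\|M(P)^t\|_\infty\le C(1+t)\max_j\|M(\lambda_j)^t\|,\qquad
\tau_t^2\le\frac2k\int\|M(\lambda)^t\|^2\dd\sigma_G.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Both $G^-$ and $G^+$ are covered by the graph in which the two cycles are replaced by $\mathbb Z$. Within a radius-$r$ ball of that graph, each integer coordinate varies by at most $2r$. Reducing it modulo a number at least $2r+2$ neither identifies vertices nor adds edges. Thus all radius-$r$ balls of $G^\pm$ are isomorphic, which proves (i). Statement (ii) holds because adjacency eigenvalues add under Cartesian products.

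For (iii), let $E_1$ average over the $m$ copies and $E_2$ over the clique. Let $\mathsf A_L$ and $\mathsf A_{L'}$ be the adjacency operators of the two cycles. Then
\begin{equation*}
kP=m\mathsf A_LE_1+(d+1)E_2-\mathrm{Id}+\mathsf A_{L'}.
\end{equation*}
The four products of $E_1$ or $\mathrm{Id}-E_1$ with $E_2$ or $\mathrm{Id}-E_2$ are projections $\Pi$ that sum to the identity and satisfy $\|\Pi\|_\infty\le4$. On the range of each nonzero $\Pi$, the matrix $P$ acts as a symmetric nearest-neighbor convolution $P_\Pi$ on $\mathbb Z_L\times\mathbb Z_{L'}$, whose eigenvalues are among the $\lambda_j$. Hence $M(P)^t=\sum_\Pi M(P_\Pi)^t\otimes\Pi$. A row of $M(P_\Pi)^t$ has at most $2(2t+1)^2$ nonzero entries and Euclidean norm at most $\max_j\|M(\lambda_j)^t\|$. The Cauchy--Schwarz inequality gives the first bound.

By vertex transitivity, $N\tau_t^2$ is at most the squared Frobenius norm of $M(P)^tP$. The latter is at most $2\sum_j\lambda_j^2\|M(\lambda_j)^t\|^2$, which gives the second bound.
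\end{proof}

\section{Results}

In this section, the positive constants $c$ and $C$ depend only on $\beta$. We begin with the error of the mean-field equilibrium itself.

\begin{theorem}[Spectral Formula for the Resource Bias]
\label{thm:bias}
Let $\beta_0<\beta<\beta_c$ and $G\in\mathcal G_k$. With $g$ given by~\eqref{eq:g}, write
\begin{equation*}
\E_Gn(t)=n^*+\frac1k\int g\dd\sigma_G+\operatorname{err}(t).
\end{equation*}
\begin{enumerate}
\item[(i)] If $\omega=0$ and $t\le c\ln k$, then $|\operatorname{err}(t)|\le C(k^{-1}e^{-ct}+k^{-5/4})$.
\item[(ii)] Suppose that $\beta\le2$ or that $G$ is a ring network $G(L,L')$. If $\omega\le c$ and $t\le ck$, then
\begin{equation*}
|\operatorname{err}(t)|\le C\big((k^{-1}+\omega)e^{-ct}+k^{-3/2}\big).
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $a>1$, Lemma~\ref{lem:g} gives $|g_t-g|\le Ce^{-ct}$ on $[-1,1]$.

For (i), case (U) holds for every graph with $K=\Lambda=1$ and $\Gamma=1+A+B\ge\|M(P)\|_\infty$. Choose $c$ so that $\Gamma^{3t}\le k^{1/4}$ for $t\le c\ln k$. Then $\delta_t^3\le k^{-5/4}$, and Lemma~\ref{lem:expansion} applies for large $k$. The remaining values of $k$ are absorbed into $C$.

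For (ii), case (S) holds by Lemma~\ref{lem:stable} when $\beta\le2$. For ring networks it holds by Lemma~\ref{lem:ring}(iii) and the uniform stability of $M(\lambda)$ on $[-1,1]$. Apply Lemma~\ref{lem:expansion} again.
\end{proof}

At the default $\beta=2$, the coefficient $\int g\dd\sigma_G$ has the following limits as $k\to\infty$.
\begin{center}
\begin{tabular}{ll}
\hline
Network & Limiting coefficient\\
\hline
Graphs without $4$-cycles & $g(0)=7\ln2/128\approx0.038$\\
Disjoint cliques & $g(1)\approx0.089$\\
Disjoint complete bipartite graphs & $(g(1)+g(-1))/2\approx-0.011$\\
\hline
\end{tabular}
\end{center}
The first row uses $\int\lambda^2\dd\sigma_G\le2/k$. It reflects the known aversion of sampling learners to variable rewards~\cite{denrell}, since defection has the more variable reward at $n^*$. The other rows show that network correlations can more than double this bias or reverse its sign. We next determine how much of it can be recovered from local information.

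\begin{theorem}[Optimal Accuracy of Local Closures]
\label{thm:rate}
Let $\beta_0<\beta<\beta_c$ and $\rho=a-\sqrt{a^2-1}$, and start the process at the equilibrium. For every $r\ge0$, there are $k_r$ and $t_r$, depending only on $r$ and $\beta$, such that the following hold for $k\ge k_r$.
\begin{enumerate}
\item[(i)] If $t_r\le t\le ck$, then $\mathcal E_r(k,t)\ge c\rho^{2r}/k$.
\item[(ii)] If $t_r\le t\le c\ln k$, or if $\beta\le2$ and $t_r\le t\le ck$, then $\mathcal E_r(k,t)\le C\rho^{2r}/k$.
\item[(iii)] For each horizon $t_r\le T\le ck$, every radius-$r$ closure has expected RMSE at least $c\rho^{2r}/k$ on some graph in $\mathcal G_k$. If $\beta\le2$, the transport prediction $n^*$ has expected RMSE at most $C/k$ on every graph in $\mathcal G_k$.
\end{enumerate}
The lower bounds already hold for connected vertex-transitive graphs.
\end{theorem}

\begin{proof}
Let $\mathsf T_l$ be the Chebyshev polynomials, defined by $\mathsf T_l(\cos\varphi)=\cos l\varphi$. For $b>1$ and $\lambda\in[-1,1]$, summing a geometric series gives
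\begin{equation*}
\frac1{b+\lambda}=\frac1{\sqrt{b^2-1}}\Big[1+2\sum_{l\ge1}\big(\sqrt{b^2-1}-b\big)^l\,\mathsf T_l(\lambda)\Big].
\end{equation*}
Apply this identity and its reflection $\lambda\mapsto-\lambda$ to the partial fractions of $g$ and of $F(\lambda):=\lambda^2g(\lambda)$. By Lemma~\ref{lem:g}, the pole $-a$ dominates. Hence the Chebyshev coefficients of $g$ are $O(\rho^l)$, and
\begin{equation}
F=\sum_{l\ge0}f_l\mathsf T_l,\qquad f_l=(f_*+o(1))(-\rho)^l,\qquad f_*\ne0.
\label{eq:cheb}
\end{equation}

For the upper bound, a closed walk of length at most $2r+1$ stays in the radius-$r$ ball of its starting vertex. The available statistics therefore determine
\begin{equation*}
\int\lambda^j\dd\sigma_G=\frac kN\tr P^{j+2}\qquad(0\le j\le2r-1).
\end{equation*}
Let $\hat g$ be the Chebyshev series of $g$ truncated after degree $2r-1$, with $\hat g=0$ if $r=0$. Then $\hat n=n^*+k^{-1}\int\hat g\dd\sigma_G$ is a radius-$r$ closure, and $|g-\hat g|\le C\rho^{2r}$ on $[-1,1]$. Theorem~\ref{thm:bias} proves (ii) when $k_r$ and $t_r$ are large.

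For the lower bound, take ring networks with $m=\lfloor k/2\rfloor-1$ and $d\in\{0,1\}$. By Lemma~\ref{lem:ring}(ii), the eigenvalues of $P$ in group $l$ are $\cos(2\pi l/L)+O(1/k)$. The eigenvalues outside the groups are $O(1/k)$, and $F$ is $O(k^{-2})$ there. Thus
\begin{equation*}
\int g\dd\sigma_{G(L,L')}=\frac2L\sum_{l=0}^{L-1}F\Big(\cos\frac{2\pi l}L\Big)+O(1/k)=2\sum_{j\ge0}f_{jL}+O(1/k).
\end{equation*}
Theorem~\ref{thm:bias}(ii) now gives, for $t\le ck$,
\begin{equation}
k\big(\E_{G^-}n(t)-\E_{G^+}n(t)\big)=2\sum_{j\text{ odd}}f_{jL}+O(e^{-ct}+k^{-1/2}).
\label{eq:gap}
\end{equation}
By~\eqref{eq:cheb}, there is $L_0\ge3$ such that, for $L\ge L_0$, all terms of this sum have the same sign and $|f_L|\ge|f_*|\rho^L/2$. Choose $L=\max\{2r+2,L_0\}$. For large $k_r$ and $t_r$, the modulus of~\eqref{eq:gap} is at least $c\rho^{2r}$. By Lemma~\ref{lem:ring}(i), a closure makes one prediction for both graphs. It therefore misses one of the two means by at least half their difference. This proves (i).

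The expected RMSE is at least $\big|\frac1{T+1}\sum_{t\le T}(\E n(t)-\hat n(t))\big|$. Averaging~\eqref{eq:gap} over $t\le T$ replaces $e^{-ct}$ by $O(1/T)$, so the same pair of graphs gives the lower bound in (iii). For $\beta\le2$, the expected RMSE of $n^*$ is at most $\max_{t\le T}\|\nu(t)\|_2$. This is at most $C/k$ by Lemma~\ref{lem:expansion}.
\end{proof}

At $\beta=2$, we have $\rho^2\approx0.12$. Enlarging the radius improves the coefficient of $1/k$ geometrically, but no fixed radius removes it. As $\beta$ increases to $\beta_c$, the rate $\rho$ tends to one.

Beyond $\beta_c$, modes with $\lambda<-a$ are unstable, although $M_*$ remains stable and defection is strictly dominant at $n^*$. The cause is that the value of defection is refreshed twice as often as that of cooperation. A rise in neighboring cooperation raises both rewards, but at first it mainly raises the value of defection. We now show that this instability reaches the resource level. Put
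\begin{equation*}
\Gamma(\lambda)=\max\{1,\det M(\lambda)\}^{1/2}.
\end{equation*}
By~\eqref{eq:trdet}, this function equals one for $\lambda\ge-a$ and is strictly decreasing for $\lambda\le-a$.

\begin{lemma}[Response of Weakly Unstable Modes]
\label{lem:growth}
Let $\beta_c<\beta\le10$. There is $a'\in(a,1)$ such that, for all $\lambda\in[-a',1]$ and $t\ge0$,
\begin{equation*}
\|M(\lambda)^t\|\le C\Gamma(\lambda)^t,\qquad g_t(\lambda)\le C-c\,\Gamma(\lambda)^{2t}.
\end{equation*}
\end{lemma}

\begin{proof}
At $\lambda=-a$, the determinant is one and the trace lies in $(0,2)$. On a fixed small closed neighborhood of $-a$, the eigenvalues $z,\bar z$ of $M(\lambda)$ therefore stay away from the real axis, and the spectral projections are continuous. This gives the first bound there. It also gives $M(\lambda)^s\bb=z^s\mathbf v+\bar z^s\bar{\mathbf v}$, where $\mathbf v$ is continuous in $\lambda$ and bars denote complex conjugation.

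Let $s_t=\sum_{j<t}|z|^{2j}$, with $s_t=0$ for $t\le0$. Since $z^2$ stays away from one,
\begin{equation*}
\Sigma_t(\lambda)=\tfrac49s_t\operatorname{Re}(\mathbf v\bar{\mathbf v}^\top)+O\big(\Gamma(\lambda)^{2t}\big)
\end{equation*}
uniformly on this neighborhood. The output of~\eqref{eq:system} is the convolution of its input with a fixed exponentially decaying sequence, and $0\le s_t-s_{t-j}\le j\Gamma(\lambda)^{2t}$ for all $j\ge0$. Hence
\begin{equation}
g_t(\lambda)=s_t\varkappa(\lambda)+O\big(\Gamma(\lambda)^{2t}\big)
\label{eq:resonance}
\end{equation}
for a continuous function $\varkappa$, again uniformly.

For $\lambda>-a$, let $t\to\infty$. Since $1-|z|^2=2J/225$, we obtain $\varkappa(\lambda)=2Jg(\lambda)/225+O(J)$. Letting $\lambda\downarrow-a$ and using $\Psi(-a)<0$ shows that $\varkappa(-a)<0$. Shrink the neighborhood so that $\varkappa\le-c$ on it.

For $\lambda\ge-a'$ in this neighborhood,
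\begin{equation*}
\Gamma(\lambda)^{2t}\le1+\big(\Gamma(-a')^2-1\big)s_t.
\end{equation*}
Choose $a'>a$ so close to $a$ that this inequality and~\eqref{eq:resonance} give $g_t\le C-cs_t$. Applying the inequality once more gives the second claimed bound. On the rest of $[-a',1]$, the matrices are uniformly stable, $\Gamma(\lambda)=1$, and $g_t$ is bounded.
\end{proof}

\begin{theorem}[Breakdown of All Local Closures]
\label{thm:break}
Let $\beta_c<\beta\le10$, and start the process at the equilibrium. There are $c,C>0$, depending only on $\beta$, such that for every $r\ge0$ and every $k$ sufficiently large in terms of $r$ and $\beta$, there is a time $T\le C\ln k$ with
\begin{equation*}
\mathcal E_r(k,T)\ge c.
\end{equation*}
The bound already holds for connected vertex-transitive graphs.
\end{theorem}

\begin{proof}
Take $a'$ from Lemma~\ref{lem:growth}, and set
\begin{equation*}
\Gamma=\Gamma(-a')>1,\qquad L=2r+3,\qquad m=\lfloor(a'k-3)/2\rfloor,\qquad d=k-2m-2.
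\end{equation*}
By Lemma~\ref{lem:ring}(ii), the spectrum of $P$ lies in $[-a',1]$ on both $G^-$ and $G^+$.

\emph{The even ring $G^+$.} Reindex its $2L$ groups by the angles $\pi+\pi l/L$, with $-L<l\le L$. Each group has $\sigma_{G^+}$-mass at most $C/L$, and its eigenvalues satisfy $\lambda+a'\ge cl^2/L^2$. Eigenvalues outside the groups are at least $-3/k>-a$. Since $\det M(\lambda)$ is affine and strictly decreasing, $\Gamma(\lambda)\le\Gamma e^{-c(\lambda+a')}$ on $[-a',1]$. Lemmas~\ref{lem:ring}(iii) and~\ref{lem:growth} give $\|M(P)^t\|_\infty\le C(1+t)\Gamma^t$ and
\begin{equation*}
\tau_t^2\le\frac Ck\Big(1+\frac{\Gamma^{2t}}L\sum_{|l|\le L}e^{-ctl^2/L^2}\Big)
\le\frac{C\Gamma^{2t}}k\Big(\frac1L+\frac1{\sqrt{1+t}}\Big).
\end{equation*}
Thus case (U) holds with $\Lambda=L^2$ and with $K$ and $\Gamma$ independent of $r$ and $k$. For $t\ge L^2$, we have $\delta_t^2=\Gamma^{2t}/(kL)$.

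Fix a small $\varepsilon\le\min\{c_0,1\}$, and let $T$ be the largest $t\ge L^2$ with $\delta_t\le\varepsilon$. For large $k$, this time exists and satisfies $\delta_T>\varepsilon/\Gamma$ and $T\le C\ln k$. Also, $T\to\infty$ as $k\to\infty$.

In the group $l=0$, a proportion $d/(d+1)\ge1/2$ of the eigenvalues lie in $[-a',-a'+6/k]$. They have $\sigma_{G^+}$-mass at least $c/L$. For large $k$, they satisfy $\Gamma(\lambda)^{2T}\ge\Gamma^{2T}/2$. Lemmas~\ref{lem:expansion} and~\ref{lem:growth} therefore give
\begin{equation*}
\E_{G^+}\nu(T)\le\frac Ck-c\delta_T^2+C\delta_T^3\le\frac Ck-\frac{c\varepsilon^2}{\Gamma^2}+C\varepsilon^3.
\end{equation*}
Choose $\varepsilon$ small in terms of $\beta$ alone. Then $\E_{G^+}\nu(T)\le-c_1$ for large $k$, where $c_1>0$ depends only on $\beta$.

\emph{The odd ring $G^-$.} Its eigenvalues are at least $-a'\cos(\pi/L)-3/k$. Hence there is $\Gamma_-\in(1,\Gamma)$, depending on $r$ and $\beta$, such that $\Gamma(\lambda)\le\Gamma_-$ on its spectrum for all large $k$. By Lemmas~\ref{lem:ring}(iii) and~\ref{lem:growth}, case (U) holds with rate $\Gamma_-$ and $\Lambda=1$. The corresponding scale at time $T$ is
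\begin{equation*}
k^{-1/2}\Gamma_-^T\le\varepsilon\sqrt L\,(\Gamma_-/\Gamma)^T,
\end{equation*}
which tends to zero as $k\to\infty$. Lemma~\ref{lem:expansion} gives $\E_{G^-}\nu(T)\to0$.

For large $k$, the two mean resource levels thus differ by at least $c_1/2$. By Lemma~\ref{lem:ring}(i), every radius-$r$ closure errs by at least $c_1/4$ on one of the two graphs.
\end{proof}

\section{Conclusion}

For the compensatory benchmark of~\cite{wang}, started at equilibrium on regular graphs of large degree, the gain available from local network information changes at $\beta_c\approx3.33$. Below this value, and within the time ranges of Theorem~\ref{thm:rate}, the best radius-$r$ closure has error $\Theta(\rho^{2r}/k)$. The full spectrum determines the $1/k$ term, but the neighborhoods of any fixed radius do not. For $\beta_c<\beta\le10$, two networks with the same size and identical neighborhoods can have mean resource levels that differ by a constant after logarithmically many rounds.

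The results are asymptotic in $k$ and give no numerical guarantee at the degrees $4$ to $16$ simulated in~\cite{wang}. The lower bounds apply to any larger class of graphs or initial conditions. The upper bounds are proved only for regular graphs, for initial states at or near the equilibrium, and over the stated horizons. Theorem~\ref{thm:break} concerns a single time and does not assert a constant time-averaged error. The critical case $\beta=\beta_c$ and the behavior after the instability saturates remain open.

\end{document}
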